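# The Price of De-Biasing Fisher's Discriminant: A Staircase Law for Bias and Mean Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's Linear Discriminant (FLD) projects data onto $\beta=\Theta(\mu_+-\mu_-)$, where $\Theta$ is the precision matrix. When the dimension $p$ exceeds the sample size $m$, regularizing $\Theta$ biases the estimate of $\beta$. Xiong et al. proposed to correct this bias while keeping an $\ell_2$ error of order $\sqrt{p\log p/m}$. We determine what bias reduction must cost.

We consider Gaussian classes with bounded means, a bounded covariance spectrum, and a precision graph of degree at most $d$, where $2\le d\le\sqrt m$. The dimension lies between a large multiple of $m$ and a fixed power of $m$. Put $r=d/\sqrt m$, fix an integer $k\ge0$, and let $b$ lie between $r^{k+1}$ and $r^k$, separated from both ends by logarithmic factors. Among all estimators with worst-case $\ell_2$ bias at most $b$, the least worst-case mean squared error has order exactly $(p/m)^{k+1}$. It is attained by de-biasing $k$ times. The trade-off is therefore a staircase: each further factor $r$ removed from the bias multiplies the mean squared error by $p/m$.

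## 1 Introduction

FLD is the optimal classifier for two Gaussian classes with a common covariance matrix. In High Dimension Low Sample Size (HDLSS) settings the sample covariance is singular, and the empirical rule can be as poor as guessing [Bickel and Levina, 2004]. Covariance-Regularized FLD (CRLD) substitutes a sparse estimate of the precision matrix [Witten and Tibshirani, 2009], at the expense of shrinkage bias.

For the Lasso, a one-step correction removes the leading bias [Zhang and Zhang, 2014; Javanmard and Montanari, 2014]. The same holds for entries of a precision matrix [Janková and van de Geer, 2015]. Xiong et al. [2018] applied this correction to the whole vector $\beta$. For their estimator, DBLD, they report the $\ell_2$ rate $\sqrt{p\log p/m}$ in probability (see their Remark 2).

Estimating $\beta$ without bias already costs $\sqrt{p/m}$ when $\Theta$ is known. Their rate thus suggests that the regularization bias can be removed almost for free, and that further corrections might remove more. We show that, in mean square, no estimator achieves this.

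**Our Contributions.** We work in the Gaussian model of Section 2, with $k$ fixed and $m$ large.

1. For $p\ge m$, de-biasing $k$ times gives bias $O((d\sqrt{\log p/m})^{k+1})$ and mean squared error (MSE) $O((p/m)^{k+1})$ (Theorem 1). This part uses known ideas.
2. Our main results are lower bounds for arbitrary estimators. For $p\ge m$ and $d\ge2$, bias below $c\,m^{-k/2}$ forces MSE of order at least $(p/m)^{k+1}$ (Theorem 2). If $C\log p\le d\le\sqrt m$ and $Cm\le p\le m^\alpha$, then bias below $c(d/\sqrt{m\log p})^k$ already forces it (Theorem 3).
3. Together these give the heights of the steps up to constants and their locations up to logarithms (Corollary 1). We also derive limits on averaging estimators across sites and on de-biasing a single entry of $\Theta$.

**Notations.** We write $|v|_q$ for vector norms, and $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The largest column $\ell_1$ norm is $\|A\|_1$. Positive constants $c,C$ may change from line to line. They depend only on $k$, on the constants $K,B$ below, and on $\alpha$ where it appears. Throughout, $m\ge C$.

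## 2 Preliminaries

### 2.1 FLD for Binary Classification

Let $m$ be even. We observe $m/2$ independent samples from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$ on $\mathbb R^p$. Put $\Theta=\Sigma^{-1}$, $\delta=\mu_+-\mu_-$ and $\beta=\Theta\delta$. Fix $K>1$ and $B>0$.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and each row of $\Theta$ has at most $d$ nonzero off-diagonal entries.

**Assumption 2.** $|\mu_+|_2\le B$ and $|\mu_-|_2\le B$.

Let $\mathcal P_d$ be the set of such models. This is the setting of [Xiong et al., 2018], except that we bound the means and not the observations, since Gaussian observations are unbounded.

### 2.2 De-Biasing and Its Cost

Let $\bar\delta$ be the difference of the sample means, $S$ a sample covariance matrix, and $\hat\Theta$ a regularized precision estimate. CRLD estimates $\beta$ by $\hat\Theta\bar\delta$, and DBLD by $(2\hat\Theta-\hat\Theta S\hat\Theta)\bar\delta$. To cover every possible correction, define

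$$
\mathcal R(b)=\inf\Big\{\sup_{\mathcal P_d}\mathbb E|\hat\beta-\beta|_2^2\ :\ \sup_{\mathcal P_d}|\mathbb E\hat\beta-\beta|_2\le b\Big\}.
$$

The infimum is over all estimators, which may know $d,K,B,b$. We set $\inf\emptyset=\infty$.

## 3 The Proposed Algorithm

### 3.1 The $k$-Fold De-Biased Estimator

An orthogonal transformation within each class yields $m-2$ independent $\mathcal N(0,\Sigma)$ residual vectors. They are independent of $\bar\delta\sim\mathcal N(\delta,4\Sigma/m)$.

**Algorithm 1.**

1. Form $k+1$ disjoint groups of $n=\lfloor(m-2)/(k+1)\rfloor$ residuals. Let $S_0,\dots,S_k$ be their second-moment matrices.
2. Put $\lambda=C\sqrt{\log p/m}$. Let column $i$ of $\tilde\Theta$ minimize $|w|_1$ subject to $|S_0w-e_i|_\infty\le\lambda$, or be zero if this is infeasible. Let $\hat\Theta$ minimize $\|\hat\Theta-\tilde\Theta\|_1$ over symmetric matrices with spectrum in $[1/K,K]$.
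3. Set $\hat\beta^{(0)}=\hat\Theta\bar\delta$ and, for $j=1,\dots,k$,
$$\hat\beta^{(j)}=\hat\beta^{(j-1)}+\hat\Theta\big(\bar\delta-S_j\hat\beta^{(j-1)}\big).$$

Step 2 is CLIME [Cai et al., 2011], symmetrized as in [Yuan, 2010]. We use it in place of the Graphical Lasso because its analysis needs only Assumption 1.

**Remark 1.** The vector $\hat\beta^{(1)}$ is a sample-split DBLD that uses the within-class covariance. The formula in [Xiong et al., 2018] uses the total covariance, which tends to $\Sigma+\delta\delta^\top/4$. In fixed dimension, with a consistent $\hat\Theta$, that version converges to $(1-\delta^\top\Theta\delta/4)\beta$.

### 3.2 Complexity Analysis

Step 2 solves $p$ linear programs and one semidefinite program. Step 3 takes $O((k+1)p^2)$ operations.

### 3.3 Convergence Analysis

Put $\bar r=d\sqrt{\log p/m}$.

**Theorem 1.** *If $p\ge m$ and $d\ge1$, then uniformly over $\mathcal P_d$,*

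$$|\mathbb E\hat\beta^{(k)}-\beta|_2\le C\bar r^{\,k+1},\qquad \mathbb E|\hat\beta^{(k)}-\beta|_2^2\le C(p/m)^{k+1}.$$

**Proof.** We first show that $\mathbb E\|\hat\Theta-\Theta\|^{k+1}\le C\bar r^{\,k+1}$. Since $\|\hat\Theta\|\le K$, we may assume that $\bar r$ is below a small constant.

Each entry of $S_0\Theta-I$ is an average of centered products of two Gaussians with variances at most $K$. By Bernstein's inequality, $\|S_0\Theta-I\|_{\max}\le\lambda$ except with probability $p^{-k-1}$. By [Raskutti et al., 2010, Theorem 1], except with probability $Ce^{-cn}$,

$$(h^\top S_0h)^{1/2}\ge\tfrac14|\Sigma^{1/2}h|_2-9\sqrt{K\log p/n}\,|h|_1\quad\text{for all }h.$$

On these events, let $h$ be a column of $\tilde\Theta-\Theta$. Minimality of the $\ell_1$ norm gives $|h|_1\le2\sqrt{d+1}\,|h|_2$. Hence $c|h|_2^2\le h^\top S_0h\le2\lambda|h|_1$, and so $|h|_1\le C\bar r$. By symmetry,

$$\|\hat\Theta-\Theta\|\le\|\hat\Theta-\Theta\|_1\le2\|\tilde\Theta-\Theta\|_1\le C\bar r.$$

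The failure probabilities are $O(\bar r^{\,k+1})$, which proves the moment bound.

Since $S_j$ is independent of $(S_0,\hat\beta^{(j-1)})$, induction gives

$$\mathbb E[\hat\beta^{(k)}\mid S_0]-\beta=-(I-\hat\Theta\Sigma)^{k+1}\beta.$$

The bias bound follows. For the MSE, we have $\mathbb E|\bar\delta|_2^2\le Cp/m$ and

$$\mathbb ES_j^2=(1+1/n)\Sigma^2+n^{-1}\operatorname{tr}(\Sigma)\Sigma\preceq C(p/m)I.$$

Thus $\mathbb E|\hat\beta^{(j)}|_2^2\le C(p/m)(1+\mathbb E|\hat\beta^{(j-1)}|_2^2)$. Induction and $|\beta|_2\le2KB$ finish the proof. ∎

## 4 Lower Bounds

We restrict to $\mu_\pm=\pm\mu$. Multiplying each observation by its label gives independent $y_1,\dots,y_m\sim\mathcal N(\mu,\Sigma)$, and the target is $\beta=2\Theta\mu$.

### 4.1 Graphs of Degree Two

Every marginal of a Markov chain is again a Markov chain. A bias constraint on graphs of degree two therefore determines, approximately, many orthogonal components of the estimator.

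**Theorem 2.** *Let $k\ge0$, $d\ge2$, $p\ge m$ and $1\le t\le cm$. If $b\le c(t/m)^{k/2}$, then*

$$\mathcal R(b)\ge c\,e^{-Ct}(p/m)^{k+1}.$$

**Proof.** Put $\theta=\sqrt{t/m}$. Take a set of coordinates $U=\{i_0<\dots<i_k\}$ and a subset $T\subseteq\{0,\dots,k\}$. Define the *block* $(U,T)$ as the Gaussian law on these coordinates with:

- unit variances;
- covariance $\theta^{|j-j'|}$ between $i_j$ and $i_{j'}$ when $j,j'\in T$;
- mean $m^{-1/2}$ at $i_k$ when $k\in T$;
- all other means and covariances zero.

The coordinates indexed by $T$ form a Markov chain, so the precision graph has degree at most two. The spectrum lies in $[1/K,K]$ because $\theta$ is small. Moreover, $\beta_{i_0}=0$ unless $T=\{0,k\}$. In that case $\beta_{i_0}=-2\theta^km^{-1/2}/(1-\theta^{2k})$ for $k\ge1$, and $\beta_{i_0}=2m^{-1/2}$ for $k=0$.

Let $\hat\beta$ have bias at most $b$ and finite MSE. Put $n=\lfloor m\min\{B^2,1/(2k+2)\}\rfloor$. Choose $n$ disjoint sets $U_1,\dots,U_n$ uniformly at random, with independent uniform $T_1,\dots,T_n$. Place independent blocks $(U_g,T_g)$ on them, and make all other coordinates independent standard normal.

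This model lies in $\mathcal P_2$. The squared biases at the $n$ coordinates $\min U_g$ sum to at most $b^2$. By exchangeability, the squared bias at $\min U_n$ has mean at most $b^2/n$. Fix the first $n-1$ blocks so that this remains true on averaging over $(U_n,T_n)$.

Let $P_0$ be the model with only these $n-1$ blocks. Its set $F$ of unused coordinates has size at least $p/2$. For $U\subseteq F$, let $L_{U,T}$ be the likelihood ratio against $P_0$ of the sample with the block $(U,T)$ added. Write $L_U$ when $T=\{0,\dots,k\}$.

Under $P_0$, the ratio $L_{U,T}$ is the conditional expectation of $L_U$ given the data in the coordinates $i_j$, $j\in T$. Hence

$$H_U=\sum_T(-1)^{k+1-|T|}L_{U,T}$$

is the top component in the Hoeffding decomposition of $L_U$. It is an orthogonal projection of $L_U$, and integrating out any one coordinate of $U$ makes it vanish. The $H_U$ are therefore centered and pairwise orthogonal.

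If the full block has mean $u$ and covariance $I+D$, a Gaussian integral gives

$$\mathbb E_0H_U^2\le\mathbb E_0L_U^2=\det(I-D^2)^{-m/2}\exp\{m\,u^\top(I-D)^{-1}u\}\le e^{Ct}.$$

Now $\mathbb E_0[\hat\beta_{\min U}H_U]$ is an alternating sum of $2^{k+1}$ expectations of $\hat\beta_{\min U}$. The true values contribute a single term, of size at least $2\theta^km^{-1/2}$. The contribution of the biases has root mean square over $U$ at most

$$2^{k+1}b/\sqrt n\le\theta^km^{-1/2}.$$

Bessel's inequality for the orthogonal random vectors $H_Ue_{\min U}$ gives

$$\mathbb E_0|\hat\beta-\beta|_2^2\ge e^{-Ct}\binom{|F|}{k+1}\frac{\theta^{2k}}m\ge c\,e^{-Ct}(p/m)^{k+1}.\qquad∎$$

The same argument applies to a single entry of the precision matrix.

**Proposition 1.** *Let $k\ge1$ and $p\ge m$. An estimator of $\Theta_{12}$ with bias at most $c\,m^{-k/2}$ on $\mathcal P_2$ has variance at least $c\,m^{-1}(p/m)^{k-1}$ at $\mu_\pm=0$, $\Theta=I$.*

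**Proof.** Let $P_0$ be this null model. Add one block with zero mean, $\theta=m^{-1/2}$, endpoints $i_0=1$ and $i_k=2$, and interior coordinates in increasing order. Again $\Theta_{12}=0$ unless $T=\{0,k\}$, and then $|\Theta_{12}|\ge\theta^k$. So the estimator has inner product at least $\theta^k/2$ in absolute value with each of $\binom{p-2}{k-1}$ centered orthogonal functions $H_U$ of bounded norm. Apply Bessel's inequality. ∎

In particular, when $p/m\to\infty$, no estimator of an entry has both variance $O(1/m)$ and bias $o(1/m)$ uniformly on $\mathcal P_2$.

### 4.2 Graphs of Growing Degree

**Theorem 3.** *Fix $k\ge1$ and $\alpha>1$. Let $Cm\le p\le m^\alpha$ and $d\ge(5k+6)\log p$. If*

$$b\le c\min\{1,\ d/\sqrt{m\log p}\}^k,$$

*then $\mathcal R(b)\ge c(p/m)^{k+1}$.*

We first build a family of dense models on which low bias is expensive. We then show that a mixture of sparse models imitates it to high polynomial accuracy.

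The first lemma is a case of the information-percolation bound of [Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020]. We include the argument for completeness.

**Lemma 1.** *Give the vertices of a finite multigraph independent uniform signs $s_u$, except for a ground vertex with sign $1$. For each edge $e=uw$, observe $Y_e=\gamma_es_us_w+g_e$, with independent standard normal $g_e$. Then*

$$\mathbb E\big(\mathbb E[s_u\mid Y]\big)^2\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}\gamma_e^2,$$

*where the sum is over self-avoiding paths from $u$ to the ground.*

**Proof.** Write $s_e$ for the product of the signs at the ends of $e$. Replace the $Y_e$, one at a time, by observations that reveal $s_e$ with probability $\min\{1,\gamma_e^2\}$ and otherwise reveal nothing. We claim that the left side does not decrease.

Condition on all other observations. The conditional mean of $s_u$ given $s_e$ is affine in $s_e$. It therefore suffices to compare the fractions of the variance of $s_e$ that the two observations explain. Let $\pi$ be the conditional probability that $s_e=1$, and let $\phi_\pm$ be the densities of $\mathcal N(\pm\gamma_e,1)$. By Cauchy–Schwarz, the Gaussian observation explains the fraction

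$$\pi(1-\pi)\int\frac{(\phi_+-\phi_-)^2}{\pi\phi_++(1-\pi)\phi_-}\le\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le\gamma_e^2.$$

Its replacement explains exactly $\min\{1,\gamma_e^2\}$, which proves the claim.

After all replacements, the conditional mean of $s_u$ vanishes unless revealed edges join $u$ to the ground. Take a union bound over paths. ∎

The second lemma moves a large atom without changing low-order moments.

**Lemma 2.** *Let $J\ge2$ and $0<\varepsilon\le1$. For $|t|\le\varepsilon/(4J)$ there are probability measures $\nu_t$ on $[-1,1]$ such that $\nu_t(\{t\})\ge1-\varepsilon$ and the first $J$ moments do not depend on $t$. Their mean is zero and their variance is at most $\varepsilon$.*

**Proof.** V. A. Markov's coefficient inequality gives $|q^{(j)}(0)|\le J^j\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $J$. By the Hahn–Banach and Riesz theorems, there are signed measures $\omega_j$ on $[-1,1]$, of total variation at most one, with $q^{(j)}(0)=J^j\int q\,d\omega_j$.

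Choose a symmetric probability measure $\pi\ge\sum_{j=1}^J4^{-j}|\omega_j|$. This is possible because the sum has mass at most $1/3$. Set

$$\nu_t=(1-\varepsilon)\Big(\delta_t-\sum_{j=1}^J\frac{(tJ)^j}{j!}\omega_j\Big)+\varepsilon\pi,$$

where $\delta_t$ is the point mass at $t$. The subtracted measure is dominated in absolute value by $\varepsilon\pi$, so $\nu_t\ge(1-\varepsilon)\delta_t$. Taylor's formula gives $\int q\,d\nu_t=(1-\varepsilon)q(0)+\varepsilon\int q\,d\pi$, and all the claims follow. ∎

**The Dense Family.** Let $V=[v_0,\dots,v_k]\in\mathbb R^{p\times(k+1)}$ have independent entries, uniform on $\pm p^{-1/2}$. Define the tridiagonal matrix

$$\Gamma=\sum_{l=1}^k(e_{l-1}+e_l)(e_{l-1}+e_l)^\top,$$

indexed by $\{0,\dots,k\}$. Let $0<\rho\le\rho_0$, where $\rho_0\le1/(32(k+1))$ is a sufficiently small constant. For a symmetric matrix $A$, real or complex, with $\|A\|\le\rho_0$, put

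$$\Sigma_A=(I+A)^{-1},\qquad G_A=V^\top\Sigma_AV,\qquad N_A=\rho\Gamma(I+\rho G_A\Gamma)^{-1},$$

$$M_A=-VN_AV^\top,\qquad\Theta_A=I+A+M_A.$$

Direct multiplication shows that

$$\Theta_A^{-1}=\Sigma_A+\rho\,\Sigma_AV\Gamma V^\top\Sigma_A.\tag{1}$$

We have $\|V\|^2\le k+1$, $\|\Gamma\|\le4$ and $\|N_A\|\le8\rho$, as well as $N_A-N_{A'}=N_A(G_{A'}-G_A)N_{A'}$. With $\rho'=8(k+1)\rho\le1/4$, it follows that

$$
\begin{aligned}
\|M_A\|&\le\rho',&\|M_A-M_{A'}\|_F&\le\rho'\|A-A'\|_F,\\
\|M_A\|_{\max}&\le\rho'/p,&\|M_A-M_{A'}\|_{\max}&\le\rho'\|A-A'\|/p.
\end{aligned}\tag{2}
$$

For real $A$, let $Q_{A,V}$ be the law of a sample $y$ of size $m$ from $\mathcal N(Bv_k,\Theta_A^{-1})$. Its discriminant vector is $\beta_{A,V}=2B\Theta_Av_k$. The next lemma says that this vector is correlated with $v_0$, while the data reveal little about $v_0$.

**Lemma 3.** *Let $p\ge m$, fix a real symmetric $A$ with $\|A\|\le\rho_0$, and let $y\sim Q_{A,V}$ given $V$. Then*

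$$(-1)^k\,\mathbb E[v_0^\top\beta_{A,V}]\ge B\rho^k,\qquad \mathbb E\big|\mathbb E[v_0\mid y]\big|_2^2\le C\rho^{2k}(m/p)^{k+1}.$$

**Proof.** *First bound.* We have $\mathbb E[v_0^\top(I+A)v_k]=0$. With $H=V^\top V$,

$$v_0^\top M_Av_k=\sum_{j\ge1}(-\rho)^j\big(H\Gamma(G_A\Gamma)^{j-1}H\big)_{0k}.$$

Expand the $j$th term over walks from $0$ to $k$. If $j<k$, then for each contributing walk some pair $\{l-1,l\}$ is used by none of its $\Gamma$-steps. The walk crosses between $\{0,\dots,l-1\}$ and $\{l,\dots,k\}$ an odd number of times, always through a factor $H$ or $G_A$. Negating $v_0,\dots,v_{l-1}$ preserves the law of $V$ and negates this walk's contribution. So the terms with $j<k$ have mean zero.

Next, $(\Gamma^k)_{0k}=1$, $\mathbb E\|H-I\|\le Cp^{-1/2}$ and $\|G_A-H\|\le C\rho_0$. The term $j=k$ therefore has mean $(-\rho)^k(1+O(\rho_0+p^{-1/2}))$. The remaining terms sum to $O(\rho^{k+1})$. This proves the first bound.

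*Second bound.* Put $\sigma^2=1/(4k+2)$. For $a\le m$, $1\le l\le k$ and $j\in\{l-1,l\}$, consider the observations

$$Y_a^0=Bv_k+\sigma g_a^0,\qquad Y_a^{l,j}=\sqrt\rho\,z_{la}v_j+\sigma g_a^{l,j}.$$

Here the scalars $z_{la}$ and the vectors $g$ are independent and standard normal.

The matrix $\Sigma_A-\sigma^2I-2k\sigma^2\Sigma_A^2$ is positive semidefinite, since the spectrum of $\Sigma_A$ lies in $[1/2,2]$. Add independent centered Gaussian noise with this covariance to $Y_a^0+\Sigma_A\sum_{l,j}Y_a^{l,j}$. By (1), the resulting sample has law $Q_{A,V}$. It therefore suffices to prove the bound with $y$ replaced by all the $Y$'s and all the $|z_{la}|$.

Given the $|z_{la}|$, this is the setting of Lemma 1, with signs $\sqrt p\,v_j(i)$ and $\operatorname{sign}(z_{la})$. The edges are as follows.

- The vertex $z_{la}$ is joined to every coordinate of $v_{l-1}$ and $v_l$, with $\gamma_e^2=\rho z_{la}^2/(p\sigma^2)$.
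- Each coordinate of $v_k$ has $m$ edges to the ground, with $\gamma_e^2=B^2/(p\sigma^2)$.

A self-avoiding path from a coordinate of $v_0$ to the ground passes through at least $k$ distinct $z$-vertices. Each passage has at most $2m\cdot2p$ choices and expected weight $3\rho^2/(p\sigma^2)^2$. For small $\rho_0$, the expected path sum is thus at most

$$\frac{mB^2}{p\sigma^2}\sum_{n\ge k}\Big(\frac{12\rho^2m}{\sigma^4p}\Big)^n\le C\rho^{2k}(m/p)^{k+1}.$$

Averaging over the $p$ coordinates of $v_0$ finishes the proof. ∎

**Proof of Theorem 3.** By decreasing $d$, we may assume that $d\le\sqrt{m\log p}$. Set

$$\theta=\tfrac14\sqrt{\log p/m},\qquad\kappa=m^{-1/6},\qquad\theta_j=\kappa^{j-1}\theta,\qquad\eta=p^{-k-1},\qquad\Lambda=p^{2k+2},$$

$$J=\lceil(5k+8)\log_2p\rceil,\qquad L=\lceil6\alpha(5k+6)\rceil,\qquad\varepsilon=\frac d{8Lp}.$$

Take the largest $\rho\le\rho_0$ with $\rho'/p\le\varepsilon\theta/(4J)$. Then $\rho\asymp d/\sqrt{m\log p}$ and $\eta=o(\rho^k)$.

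Let $\hat\beta$ have bias at most $b\le B\rho^k/4$ and worst-case MSE $R$. We may assume that $R\le p^{k+1}$. Put $\tilde\beta=\hat\beta\,\mathbf 1\{|\hat\beta|_2\le\Lambda\}$. Truncation changes the mean by at most $\mathbb E|\hat\beta|_2^2/\Lambda$, so on $\mathcal P_d$,

$$|\mathbb E\tilde\beta-\beta|_2\le b+C\eta,\qquad\mathbb E|\tilde\beta|_2^2\le2R+C.\tag{3}$$

For $\|A\|\le\rho_0$, define

$$f_1(A,V)=v_0^\top\big(\mathbb E_{Q_{A,V}}\tilde\beta-\beta_{A,V}\big),\qquad f_2(A,V)=\mathbb E_{Q_{A,V}}|\tilde\beta|_2^2.$$

Set both functions to zero otherwise. For real $A$, they are bounded by $C\Lambda^2$.

*Step 1: choosing $A$ so that the model is sparse.* We want most entries of $A$ to cancel those of $M_A$. Since $M_A$ itself depends on $A$, we cancel in $L$ rounds of decreasing size.

Given $V$, we draw symmetric matrices $A_1,\dots,A_L$ with zero diagonal. Write $A^{(j)}=A_1+\dots+A_j$ and $A^{(0)}=0$. In round $j$, put

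$$D_1=M_{A^{(0)}},\qquad D_j=M_{A^{(j-1)}}-M_{A^{(j-2)}}\quad(j\ge2),$$

provided that $\|A_i\|\le\kappa^i$ for all $i<j$. Otherwise put $D_j=0$. By (2), $\|D_j\|_{\max}\le\theta_j\varepsilon/(4J)$. Draw the entries $e$ above the diagonal independently, given the past, with

$$(A_j)_e/\theta_j\sim\nu_{-(D_j)_e/\theta_j}.$$

Each off-diagonal entry of $A_j+D_j$ then vanishes with conditional probability at least $1-\varepsilon$.

Given the earlier rounds, the entries of $A_j$ are centered and bounded by $\theta_j$, with variance at most $\varepsilon\theta_j^2$. The matrix Bernstein inequality [Tropp, 2012, Theorem 1.4], with $x=\kappa/\theta$, gives

$$\mathbb P(\|A_j\|>\kappa^j)\le2p\exp\Big(-\frac{x^2/2}{p\varepsilon+x/3}\Big)\le e^{-m^{1/7}}.\tag{4}$$

Let $\Theta^\circ=I+\sum_j(A_j+D_j)$. The number of nonzero off-diagonal entries in any row is dominated by a binomial variable with mean $d/8$. It exceeds $d$ with probability at most $(e/8)^d\le e^{-d}$.

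Hence, outside an event of probability at most $Le^{-m^{1/7}}+pe^{-d}\le C\eta/\Lambda^2$, the matrix $\Theta^\circ$ has degree at most $d$ and $\|A_j\|\le\kappa^j$ for all $j$. In that case the $D_j$ telescope:

$$\Theta^\circ=I+A^{(L)}+M_{A^{(L-1)}}.$$

Since $\|\Theta^\circ-I\|\le2\kappa+\rho'$, the model with $\mu=Bv_k$ and precision $\Theta^\circ$ lies in $\mathcal P_d$.

By (2), $\|\Theta^\circ-\Theta_{A^{(L)}}\|_F\le\sqrt p\,\kappa^L$. Pinsker's inequality bounds the total variation distance between this model and $Q_{A^{(L)},V}$ by $C\sqrt{mp}\,\kappa^L\le C\eta/\Lambda^2$. With (3), we obtain

$$|\mathbb Ef_1(A^{(L)},V)|\le b+C\eta,\qquad\mathbb Ef_2(A^{(L)},V)\le2R+C.\tag{5}$$

*Step 2: making $A$ independent of $V$.* Let $A'=A_1'+\dots+A_L'$ be built in the same way, but with $(A'_j)_e/\theta_j\sim\nu_0$, independently of everything else. We claim that

$$|\mathbb Ef_i(A^{(L)},V)-\mathbb Ef_i(A',V)|\le C\eta,\qquad i=1,2.\tag{6}$$

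Order the $L\binom p2$ draws round by round. In hybrid $h$, the first $h$ draws come from Step 1 and the rest come from $A'$. Hybrids $h-1$ and $h$ differ in one draw $s$, with $|s|\le\theta$.

Condition on $V$ and on the draws they share. Their matrices have the form $A_*+sE$, where $E=e_ue_w^\top+e_we_u^\top$ for some $u\ne w$. By Lemma 2, the two conditional laws of $s$ have the same first $J$ moments. The proof of (4) applies to each round of $A_*$, so $\|A_*\|\le\rho_0/2$ except with probability $Le^{-m^{1/7}}$.

On that event, let $s$ be complex with $|s|\le2\theta$, and write $\Theta_{A_*+sE}=X+\mathrm iZ$ with $X,Z$ real. By (2), $X\succeq I/2$ and $\|Z\|_F\le2|s|$. The formula for the Gaussian density $q_s$ of the sample is holomorphic in $s$, and

$$\int|q_s|=\Big(\frac{|\det(X+\mathrm iZ)|}{\det X}\Big)^{m/2}\le\exp\Big(\frac m4\|X^{-1/2}ZX^{-1/2}\|_F^2\Big)\le e^{4m|s|^2}\le p.$$

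Thus $f_i(A_*+sE,V)$ extends holomorphically to this disc, where it is bounded by $Cp\Lambda^2$. By Cauchy's estimates, on $[-\theta,\theta]$ it is within $Cp\Lambda^22^{-J}$ of its Taylor polynomial of degree $J$. That polynomial has the same expectation under both laws of $s$. Summing over $h$ bounds the left side of (6) by

$$Cp^2\Lambda^2\big(p\,2^{-J}+e^{-m^{1/7}}\big)\le C\eta.$$

*Step 3: conclusion.* The event $\mathcal G=\{\|A'\|\le\rho_0\}$ has probability at least $3/4$. On it, draw $y\sim Q_{A',V}$. Since $A'$ is independent of $V$, Lemma 3 applies conditionally on $A'$. Its first bound, together with (5) and (6), gives

$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,v_0^\top\tilde\beta(y)]\big|\ge\tfrac34B\rho^k-b-C\eta\ge\tfrac14B\rho^k.$$

Replace $v_0$ by $\mathbb E[v_0\mid y,A']$ and apply Cauchy–Schwarz. The second bound of Lemma 3, again with (5) and (6), yields

$$\tfrac1{16}B^2\rho^{2k}\le C\rho^{2k}(m/p)^{k+1}(2R+C).$$

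Since $p\ge Cm$, this gives $R\ge c(p/m)^{k+1}$. ∎

### 4.3 Summary of Results

Put

$$\underline r=\min\Big\{1,\ \frac{1+d/\log p}{\sqrt m}\Big\}.$$

For $d\le\sqrt m$, both $\underline r$ and $\bar r$ equal $d/\sqrt m$ up to logarithmic factors.

**Corollary 1 (staircase law).** *Fix $k\ge0$ and $\alpha>1$. Let $d\ge2$ and $Cm\le p\le m^\alpha$. Then $\mathcal R(b)\ge c(p/m)^{k+1}$ whenever $b\le c\,\underline r^{\,k}$, and*

$$\mathcal R(b)\asymp(p/m)^{k+1}\qquad\text{whenever}\qquad C\bar r^{\,k+1}\le b\le c\,\underline r^{\,k}.$$

**Proof.** The upper bound is Theorem 1. If $k=0$ or $d<(5k+6)\log p$, the lower bound is Theorem 2 with $t=1$. Otherwise it is Theorem 3. ∎

For example, let $p\asymp m^\alpha$ with $\alpha>1$, let $2\le d\asymp m^\gamma$ with $0\le\gamma<1/2$, and let $b=m^{-\zeta}$ with $\zeta>0$. Unless $\zeta/(1/2-\gamma)$ is an integer,

$$\mathcal R(b)\asymp(p/m)^{\lceil\zeta/(1/2-\gamma)\rceil}.$$

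**Remark 2.** In the range of Corollary 1, suppose that $d\le\sqrt m$ and $p/(m\log p)\to\infty$. Every estimator with worst-case MSE $O(p\log p/m)$ then has worst-case bias at least $c\,\underline r$. The uncorrected estimator $\hat\beta^{(0)}$ already has bias $O(\bar r)$ and MSE $O(p/m)$. So at the rate reported for DBLD, read in mean square, de-biasing can gain only logarithmic factors. A polynomial gain requires root-mean-square error of order at least $p/m$.

**Remark 3.** For fixed $d\ge2$ and $m^{1+\epsilon}\le p\le m^\alpha$, the logarithm in Theorem 1 is necessary. Take $t=c\log(p/m)$ in Theorem 2. For each $k\ge1$, bias below $c_\epsilon(\log p/m)^{k/2}$ forces MSE at least $c(p/m)^{k+1/2}$. Theorem 1 attains bias $C(\log p/m)^{k/2}$ with MSE $C(p/m)^k$.

Bias matters directly when estimates are combined. Suppose that $N$ independent sites each hold $m$ samples, apply a common estimator, and average their outputs. Let $\mathcal A_N$ be the least worst-case MSE of such an average.

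**Corollary 2.** *Under the conditions of Corollary 1,*

$$c\min\Big\{\underline r^{\,2k},\frac{(p/m)^{k+1}}N\Big\}\le\mathcal A_N\le C\Big(\bar r^{\,2k+2}+\frac{(p/m)^{k+1}}N\Big).$$

**Proof.** The MSE of the average is the squared local bias plus $1/N$ times the local total variance. Theorem 1 gives the upper bound. The same quantity is at least the squared local bias, and at least $1/N$ times the local MSE. Corollary 1 then gives the lower bound. ∎

Take $k=0$ in the upper bound and $k=1$ in the lower bound, with $p/m\to\infty$ and $d\le\sqrt m$. Averaging attains the known-covariance rate $p/(Nm)$ only up to $N\approx p/d^2$, ignoring logarithms. The uncorrected estimator already reaches this limit.

## 5 Related Work and Discussion

Variance bounds under bias constraints go back to [Bhattacharyya, 1946; Barankin, 1949]. Theorem 2 combines their projection method with the decomposition of [Hoeffding, 1948]. Quantitative trade-offs are known in white-noise and sparse sequence models [Low, 1995; Derumigny and Schmidt-Hieber, 2023]. For precision matrices, the closest result we know is [Janková and van de Geer, 2018], which gives variance bounds of order $1/m$ for asymptotically unbiased estimators. That order is the first level of Proposition 1. We know of no earlier lower bound that gives the higher levels under sparsity, or their dependence on the degree.

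The mechanism behind Theorem 1 is known: each order of correction multiplies the variance by the ratio of dimension to sample size. It appears in higher-order influence functions [Robins et al., 2008] and in [Kong and Valiant, 2018]. The latter also proves sample-size lower bounds for estimating unexplained variance with an unstructured covariance. Unconstrained minimax rates for related scalar functionals are studied in [Ren et al., 2015; Fan et al., 2019; Lu, 2026]. Our lower bounds concern the risk at a prescribed bias, which can exceed the unconstrained risk by any fixed power of $p/m$.

Lemma 2 follows the moment-matching method of [Lepski et al., 1999; Cai and Low, 2011]. A shifted null is hidden behind sparse signals in a related way in [Cai and Jin, 2010]. Step 2 is Lindeberg's replacement argument. The ingredient we add is the cancellation in rounds. It lets sparse precision matrices imitate a dense model to which information percolation applies.

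**Discussion and Future Work.** We do not determine $\mathcal R(b)$ inside the logarithmic windows between steps. Our constants are not uniform in $k$, and the steps with $k\ge1$ in Corollary 1 are nonempty only when $d$ is below $\sqrt m$ by logarithmic factors. The results concern worst-case bias and MSE. They do not address bounds that hold only in probability, nor classification accuracy on a particular data set.

## 6 Conclusion

For Gaussian discriminant analysis with a sparse, well-conditioned precision matrix and $Cm\le p\le m^\alpha$, the optimal trade-off between bias and MSE is a staircase. Up to logarithms in the bias, each reduction by a factor $d/\sqrt m$ costs a factor $p/m$ in MSE. Sample-split versions of CRLD and DBLD, built on CLIME, attain the first two steps, and repeated de-biasing attains each later one.

## References

[Abbe and Boix-Adserà, 2020] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*

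[Barankin, 1949] E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*

[Bhattacharyya, 1946] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā.*

[Bickel and Levina, 2004] P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli.*

[Cai and Jin, 2010] T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*

[Cai and Low, 2011] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*

[Cai et al., 2011] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA.*

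[Derumigny and Schmidt-Hieber, 2023] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*

[Fan et al., 2019] J. Fan, H. Weng, and Y. Zhou. Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*

[Janková and van de Geer, 2015] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Statist.*

[Janková and van de Geer, 2018] J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.*

[Javanmard and Montanari, 2014] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR.*

[Kong and Valiant, 2018] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

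[Lepski et al., 1999] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*

[Low, 1995] M. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*

[Lu, 2026] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[Polyanskiy and Wu, 2020] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*

[Raskutti et al., 2010] G. Raskutti, M. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR.*

[Ren et al., 2015] Z. Ren, T. Sun, C.-H. Zhang, and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*

[Robins et al., 2008] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*

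[Tropp, 2012] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

[Witten and Tibshirani, 2009] D. Witten and R. Tibshirani. Covariance-regularized regression and classification for high dimensional problems. *JRSS B.*

[Xiong et al., 2018] H. Xiong, W. Cheng, Y. Fu, W. Hu, J. Bian, and Z. Guo. De-biasing covariance-regularized discriminant analysis. *IJCAI.*

[Yuan, 2010] M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *JMLR.*

[Zhang and Zhang, 2014] C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B.*
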